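# On classes of quadratic functionals whose G-convergence is decided by finitely many optimal values

Claude

*Autonomous unpublished manuscript*

We minimize a perturbed quadratic functional under a constraint $|Su-y|\le\varepsilon$, with $S$ of finite rank. G-convergence implies convergence of the optimal values. We prove the converse, for a suitable $S$ depending on the limit functional and for finitely many $y$, in four infinite-dimensional classes:

- relaxed Dirichlet problems with a nontrivial limit in $R^d$ (arbitrary measures if $d\ge5$; measures with a positive lower bound if $d=4$; a bounded limit potential and perturbations confined to a compact set if $d=2,3$);
- equi-Lipschitz scalar conductivities fixed near the boundary, $d\ge3$;
- measurable symmetric matrices close to the identity, with a Lipschitz limit, $d\ge7$, when finitely many impressed fields are allowed;
- measurable control weights of a linear regulator with smooth plant and smooth nondegenerate state cost.

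In particular, finitely many real numbers single out a given coefficient within its class. We also obtain Hölder error estimates.

## Introduction

Pedemonte [16] studied the minimization of $\langle A_nu,u\rangle$ under the constraint $|Su-y|\le\varepsilon$, where $S$ has finite rank. She showed that values, multipliers and optimal solutions converge as soon as $A_n^{-1}$ converges weakly to $A_0^{-1}$ on the range of $S^*$. For quasi-solutions she assumed G-convergence, that is, weak convergence on the whole space, and her two examples display the gap between these conditions. We ask whether a good choice of $S$ can close the gap. Given $A_0$ and a class of perturbations, can the convergence of finitely many optimal values imply G-convergence?

A count of dimensions suggests that it cannot. The values are finitely many smooth functions of an infinite-dimensional coefficient, so their differential has an infinite-dimensional kernel. We show that the answer is nevertheless positive in several basic classes. We construct a combination $J$ of the data whose differential at $A_0$ vanishes. An exact identity then shows that $J$ controls a squared norm of the error in a solution, up to terms controlled by finitely many further data.

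In the first section we perturb the potential and the domain of a Dirichlet problem. If $d\ge5$, one number built from $d+2$ explicit loads decides G-convergence, with no hypothesis on the perturbations. The same holds for $d=4$ under a positive lower bound on the potential. If $d=2,3$, finitely many loads suffice when the limit potential is bounded and the perturbations are confined to a compact set.

In the second section we perturb the principal part. We treat equi-Lipschitz scalar conductivities fixed near the boundary for $d\ge3$. For $d\ge7$ we treat measurable symmetric matrices close to the identity, with a Lipschitz limit, after adding polynomial fields to the admissible gradients.

In the third section we give error estimates for scalar conductivities, uniform over finite-dimensional families of limits. We show that the exponent $1/2$ is optimal and that no $S$ serves all limits.

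In the fourth section we return to the regulator problem of [16]. There no finite set of values determines weights lying strictly between the prescribed bounds. For a smooth plant, a fixed nondegenerate state cost reverses this conclusion.

The closest results we know concern inverse problems. Finitely many measurements identify a coefficient when all competing coefficients belong to a finite-dimensional model [1], [2], [3], [13]. Without such a model, perturbations invisible to finitely many electrodes can be constructed [8]. Our competitors range over an infinite-dimensional class, and the limit need not touch its bounds. If the perturbed energy of the unperturbed solution may also be observed, there is an elementary test in the spirit of [4]. That energy, however, is not continuous under G-convergence, whereas our data are. Cârstea [7] proved a related rigidity of averaged Green operators, using their full symbol.

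Several ideas have precedents. The test functions $1,x,|x|^2$ are those of Korovkin [15]. Double commutators with the coordinates are the tool of [14], and an expression like that of Lemma 5 occurs in the study of Burnett coefficients [9]. Rigidity caused by a definite second variation is familiar in control theory [5], [6].

Our loads act in the interior, and we claim nothing about boundary measurements. We leave open planar conductivities, matrices with $d\le6$ or with large contrast, and perturbations reaching the boundary in Theorems 2 and 3.

## Notations, problem statement and basic assumptions

Let $X$ be a real Hilbert space. We consider a class of lower semicontinuous quadratic forms $F:X\to[0,+\infty]$, coercive with a common constant, and write $F(u,z)$ for the associated bilinear form. For $f\in X^*$, let $Gf\in\operatorname{dom}F$ solve $F(Gf,z)=\langle f,z\rangle$ for all $z\in\operatorname{dom}F$. Thus $G=A^{-1}$ if $F(u)=\langle Au,u\rangle$, and always

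$$\langle f,Gf\rangle=\max_z\,\{2\langle f,z\rangle-F(z)\}.\tag{1}$$

The subscript $0$ marks the unperturbed problem. We say that $F_n$ *G-converges* to $F_0$ if $G_nf\rightharpoonup G_0f$ for every $f\in X^*$.

A constraint is given by *loads* $f_1,\dots,f_m\in X^*$, linearly independent on $\operatorname{dom}F_0$. When we list loads that may be dependent, a basis of their span is understood. Put $Su=(\langle f_i,u\rangle)_i$ and $\Lambda=SGS^*$. Fix $\varepsilon\ge0$ and let

$$v(y)=\inf\{F(u):|Su-y|\le\varepsilon\}.$$

Let $\rho=1+9m\varepsilon$, and let $Y$ consist of the $m(m+1)/2$ vectors $\rho e_i$ and $\rho(e_i+e_j)$, $i<j$. The *error in the values* is

$$\mathcal E=\mathcal E(F)=\max_{y\in Y}|v(y)-v_0(y)|.$$

We call $S$ *determining* for $F_0$ in the class if $\mathcal E(F_n)\to0$ implies that $F_n$ G-converges to $F_0$. In that case $\mathcal E(F)=0$ only for $F=F_0$. For equibounded forms, Theorems 1 and 3 of [16] then give the convergence of solutions, multipliers and quasi-solutions under every other constraint of finite rank.

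The set $\Omega\subset R^d$ is bounded and open, and functions in $L^2(\Omega)$ are extended by zero. We write $\|\cdot\|$ for the $L^2$ norm and

$$\|w\|_{-1}^2=\int|\hat w|^2(1+|\xi|^2)^{-1}d\xi .$$

Constants $C$ do not depend on the perturbation. When a compact set $K\subset\Omega$ is given, we fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $K$.

## Standard results

LEMMA 1. *If $\mathcal E<\infty$, then $\Lambda$ is invertible and $|\Lambda^{-1}-\Lambda_0^{-1}|\le3m\mathcal E$ in operator norm. Hence, for fixed $f,g$ in the span of the loads,*

$$|\langle f,(G-G_0)g\rangle|\le C\mathcal E.\tag{2}$$

*Conversely, G-convergence implies $\mathcal E(F_n)\to0$.*

Proof. The space $S(\operatorname{dom}F)$ contains a vector within $\varepsilon$ of each $\rho e_i$. Since $\sqrt m\,\varepsilon<\rho$, it equals $R^m$, and $\Lambda>0$ by (1). The minimum of $F$ on $Su=z$ is attained at $GS^*\Lambda^{-1}z$. Therefore

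$$v(y)=\min\{\Lambda^{-1}z\cdot z:|z-y|\le\varepsilon\}.$$

This formula, valid whenever $\Lambda>0$, gives the last assertion.

Put $D=\Lambda^{-1}-\Lambda_0^{-1}$. If $y\in Y$ and $|z-y|\le\varepsilon$, then $|Dz\cdot z-Dy\cdot y|\le3\rho\varepsilon|D|$. So $|Dy\cdot y|\le\mathcal E+3\rho\varepsilon|D|$, and by polarization

$$\rho^2|D|\le\tfrac32m(\mathcal E+3\rho\varepsilon|D|)\le\tfrac32m\mathcal E+\tfrac12\rho^2|D|.$$

Finally $\Lambda_0-\Lambda=\Lambda D\Lambda_0$, and $\Lambda$ is uniformly bounded. ∎

LEMMA 2. *Suppose that each member of the class determines a number $J$ and a vector $w$ in a fixed bounded subset of a Hilbert space $H$, and that*

$$J\ge c\|w\|_H^2-\|\mathcal Kw\|^2$$

*with a fixed $c>0$ and a fixed compact operator $\mathcal K$. Then there are $g_1,\dots,g_l\in H$, depending only on $c$ and $\mathcal K$, such that*

$$\|w\|_H^2\le C\Big(|J|+\sum_j|(w,g_j)|\Big).$$

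Proof. The spectral theorem for $\mathcal K^*\mathcal K$ gives $g_j$ with $\|\mathcal Kw\|^2\le\frac c2\|w\|_H^2+\sum(w,g_j)^2$. The numbers $(w,g_j)$ are bounded. ∎

We use the following known facts.

(a) Let $\mathcal M_0$ be the set of nonnegative, possibly infinite, Borel measures on $\Omega$ that vanish on sets of zero capacity. For $\mu\in\mathcal M_0$ let

$$F(u)=\int|\nabla u|^2dx+\int u^2d\mu,\qquad u\in X=H_0^1(\Omega).\tag{3}$$

These *relaxed Dirichlet problems* [11] include all nonnegative potentials and the Dirichlet problems on all open subsets of $\Omega$. The function $\tau=G1$ satisfies $0\le\tau\le C(\Omega)$ and $-\Delta\tau\le1$. G-convergence, here usually called $\gamma$-convergence, is equivalent to $\tau_n\to\tau_0$ in $L^2$ (see [10]).

(b) Let $d=2,3$. If $h\in H^1(B_{4R})$, $h\ge0$ and $-\Delta h\ge-k$ with a constant $k\ge0$, then ([12], Theorem 8.18)

$$\Big(|B_R|^{-1}\int_{B_R}h^{5/2}\Big)^{2/5}\le C\big(\operatorname{ess\,inf}_{B_R}h+kR^2\big).$$

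(c) Let $a_n$ be uniformly bounded and elliptic symmetric matrices whose forms $\int a_n\nabla u\cdot\nabla u$ G-converge on $H_0^1(\Omega)$ to that of $a_0$. If $h_n\rightharpoonup h$ in $L^2$, and $\operatorname{curl}h_n$ and $\operatorname{div}(a_nh_n)$ are relatively compact in $H^{-1}_{loc}$, then $a_nh_n\rightharpoonup a_0h$ (Murat and Tartar; see [17], Chapter 10).

## 1. Convergence of relaxed Dirichlet problems

In this section $F$ is given by (3). For a polynomial $p$ define

$$f[p]=p-2\nabla\tau_0\cdot\nabla p-\tau_0\Delta p\in L^2(\Omega).$$

Put $w=\tau-\tau_0$ and

$$J=\langle f[|x|^2],(G-G_0)f[1]\rangle-\sum_{i=1}^d\langle f[x_i],(G-G_0)f[x_i]\rangle .$$

LEMMA 3. *For all $\mu,\mu_0\in\mathcal M_0$,*

$$J=d\|w\|^2-4\Theta,\qquad\text{where}\quad\Theta=\sum_i\langle\partial_iw,G\partial_iw\rangle.\tag{4}$$

Proof. For smooth $\psi$ and $z\in\operatorname{dom}F$ we have

$$F(\psi\tau,z)=F(\tau,\psi z)+\int(\tau\nabla z-z\nabla\tau)\cdot\nabla\psi ,$$

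and $F(\tau,\psi z)=\int\psi z$. It follows that

$$G(\psi-2\nabla\tau\cdot\nabla\psi-\tau\Delta\psi)=\psi\tau,\qquad F(\psi\tau)=\int\tau^2|\nabla\psi|^2+\tau\psi^2.\tag{5}$$

We substitute $\tau_0=\tau-w$ and use $-2\int x_i\tau\partial_i\tau=\|\tau\|^2$. First,

$$\langle f[|x|^2],G1\rangle=\int\tau\,(|x|^2+4x\cdot\nabla w+2dw).$$

Next, $f[x_i]=(x_i-2\partial_i\tau)+2\partial_iw$, so by (5)

$$\langle f[x_i],Gf[x_i]\rangle=\int(x_i^2\tau+\tau^2+4x_i\tau\partial_iw)+4\langle\partial_iw,G\partial_iw\rangle .$$

Subtracting the sum over $i$ from the first expression gives

$$2d\int\tau w-d\|\tau\|^2-4\Theta=d\|w\|^2-d\|\tau_0\|^2-4\Theta .$$

For $\mu=\mu_0$ this equals $-d\|\tau_0\|^2$, and (4) follows. ∎

THEOREM 1. *Let $\mu_0\in\mathcal M_0$ with $\tau_0\not\equiv0$, and let $S$ be given by the $d+2$ loads $f[1]$, $f[x_i]$, $f[|x|^2]$.*

(i) *If $d\ge5$, then for every $\mu\in\mathcal M_0$*

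$$(d-4)\|\tau-\tau_0\|^2\le J\le d\|\tau-\tau_0\|^2 .$$

*Hence $\|\tau-\tau_0\|\le C\mathcal E^{1/2}$, and $S$ is determining in the whole of $\mathcal M_0$.*

(ii) *If $d=4$ and $c>0$, then $\|\tau-\tau_0\|\le C\mathcal E^{1/4}$ for every $\mu\ge c\,dx$, and $S$ is determining in this class.*

Proof. By (5), $G_0f[p]=p\tau_0$. So the loads are independent on $\operatorname{dom}F_0$.

Let $\mu\ge c\,dx$ with $c\ge0$. In (1), replace $F$ by $\int|\nabla z|^2+cz^2$ and maximize over $H^1(R^d)$. We obtain

$$0\le\Theta\le\int\frac{|\xi|^2}{|\xi|^2+c}\,|\hat w|^2d\xi .$$

With $c=0$, (4) gives the inequalities in (i). If $d=4$ and $c>0$, the Cauchy–Schwarz inequality gives

$$J\ge4c\int\frac{|\hat w|^2}{|\xi|^2+c}\,d\xi\ge\frac{\|w\|^4}{C},$$

since $w$ is bounded in $H^1$. In both cases we conclude by (2) and (a). ∎

For $d\le3$ the second term of (4) dominates at high frequencies. We have to show that even perforations do not destroy this.

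LEMMA 4. *Let $d=2,3$, let $\mu_0=q_0\,dx$ with $0\le q_0\in L^\infty(\Omega)$, and let $K\subset\Omega$ be compact. There is $C$ such that*

$$\Theta\ge\tfrac78\|w\|^2-C\|w\|_{-1}^2$$

*for every $\mu\in\mathcal M_0$ equal to $\mu_0$ outside $K$.*

Proof. Otherwise there is a sequence, whose index we omit, with $\Theta<\frac78\|w\|^2$ and $\|w\|_{-1}=o(\|w\|)$. Since $\|w\|^2\le\|w\|_{-1}\|w\|_{H^1}\le C\|w\|_{-1}$, we also have $\|w\|\to0$.

*Step 1.* Testing the equations for $\tau$ and $\tau_0$ with $(1-\chi)^2w$ gives $\|(1-\chi)w\|_{H^1}\le C\|w\|$. Hence

$$\int(1-\chi)w^2\le C\|w\|_{-1}\|w\|=o(\|w\|^2).\tag{6}$$

By (a), $|w|\le C$ and $-\Delta w\le q_0\tau_0\le C$. The mean value inequality yields $w(x)\le Cr^{-d/2}\|w\|+Cr^2$ for almost every $x$ with $B(x,r)\subset\Omega$. So the positive part of $w$ tends to zero uniformly on compact subsets of $\Omega$.

*Step 2.* We claim that

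$$\int_{\operatorname{supp}\chi}w^4=o(\|w\|^2).\tag{7}$$

Fix $0<t<1$, and then $r_0\le\sqrt t$ with $20r_0<\operatorname{dist}(\operatorname{supp}\chi,\partial\Omega)$. Eventually $w\le t$ on the $20r_0$-neighbourhood of $\operatorname{supp}\chi$, and the mean of $w^2$ over every ball of radius $r_0$ is less than $t^2$.

Let $Z=\{x\in\operatorname{supp}\chi:|w(x)|>t\}$. Almost every point of $Z$ is the centre of a ball of radius less than $r_0$ on which the mean of $w^2$ equals $t^2$. By Vitali's lemma there are disjoint balls $B_j$ of this kind such that the $5B_j$ cover almost all of $Z$.

The function $h=t-w$ is nonnegative on $20B_j$ and satisfies $-\Delta h\ge-C$. Its essential infimum on $B_j$ is at most $2t$. By (b),

$$\int_{5B_j}|w|^{5/2}\le Ct^{5/2}|B_j|=Ct^{1/2}\int_{B_j}w^2 .$$

We sum over $j$ and use $|w|\le C$ on $Z$, and $|w|\le t$ on the rest of $\operatorname{supp}\chi$. The integral in (7) is then at most $(Ct^{1/2}+t^2)\|w\|^2$, with $C$ independent of $t$. This proves (7).

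*Step 3.* By (1) and (5), every $\psi\in C_c^\infty(\Omega;R^d)$ satisfies

$$\Theta\ge2\int\tau\,\psi\cdot\nabla w-\int\big(\tau^2|\nabla\psi|^2+\tau|\psi|^2\big).\tag{8}$$

Since $\tau$ is bounded, (8) extends to $\psi\in H_0^1$. Let $\eta=\nabla(1-\Delta)^{-1}w$ on $R^d$. Then

$$\|\nabla\eta\|\le\|w\|,\qquad\|\eta\|+\|\operatorname{div}\eta+w\|\le2\|w\|_{-1}=o(\|w\|).$$

The function $\tau_0$ is positive and $C^1$ in $\Omega$, so we may take $\psi=\chi\eta/\tau_0$. By (6) and (7),

$$\int\tau\,\psi\cdot\nabla w=-\int w\operatorname{div}(\chi\eta)-\tfrac12\int w^2\operatorname{div}\psi=(1+o(1))\|w\|^2 .$$

By Step 1, $0\le\tau/\tau_0\le1+o(1)$ on $\operatorname{supp}\chi$. So the last integral in (8) is at most $(1+o(1))\|w\|^2$. Thus $\Theta\ge(1-o(1))\|w\|^2$, a contradiction. ∎

THEOREM 2. *Let $d=2,3$, let $\mu_0=q_0\,dx$ with $0\le q_0\in L^\infty(\Omega)$, and let $K\subset\Omega$ be compact. There is a determining $S$ in the class of all $\mu\in\mathcal M_0$ equal to $\mu_0$ outside $K$, and $\|\tau-\tau_0\|\le C\mathcal E^{1/2}$ in this class.*

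Proof. Lemmas 3 and 4 give $-J\ge\frac12\|w\|^2-C\|w\|_{-1}^2$. The embedding of $L^2(\Omega)$ in $H^{-1}(R^d)$ is compact, so Lemma 2 applies to $-J$. Add the resulting $g_j$ to the loads of Theorem 1. Since $(w,g_j)=\langle g_j,(G-G_0)1\rangle$, we conclude by (2) and (a). ∎

## 2. Convergence of conductivities

Now let $F(u)=\int a\nabla u\cdot\nabla u$ on $H_0^1(\Omega)$, where $a$ is a bounded, symmetric, uniformly elliptic matrix. Put $b=a-a_0$. For vector fields $h,h'\in L^2$ define

$$w_h=G\operatorname{div}(bh),\qquad\sigma_h=a\nabla w_h+bh,\qquad\Pi(h,h')=F(w_h,w_{h'})-\int bh\cdot h' .$$

Then $\operatorname{div}\sigma_h=0$. For the constant field $e_i$ we write $w_i,\sigma_i$, and we set $w=(w_1,\dots,w_d)$. For $\nu,\theta\in R^d$ and $t=\theta\cdot x$ put

$$\Psi(\nu,\theta)=\Pi(t\nu,t\nu)-\Pi(t^2\nu,\nu).$$

LEMMA 5. *With $r=\theta\cdot\sigma_\nu+\operatorname{div}(w_\nu\,a\theta)$ we have*

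$$\Psi(\nu,\theta)=\langle r,Gr\rangle-\int(a\theta\cdot\theta)\,w_\nu^2.\tag{9}$$

Proof. Write $z=w_\nu$. The product rule gives $-\operatorname{div}(a\nabla(tz))=\operatorname{div}(tb\nu)-r$, that is, $Gr=w_{t\nu}-tz$. Therefore

$$\langle r,Gr\rangle=F(w_{t\nu})+2\int tb\nu\cdot\nabla(tz)+F(tz).$$

Here $F(tz)=F(z,t^2z)+\int(a\theta\cdot\theta)z^2$ and $F(z,t^2z)=-\int b\nu\cdot\nabla(t^2z)$. Since $2t\nabla(tz)-\nabla(t^2z)=t^2\nabla z$, we get

$$\langle r,Gr\rangle=F(w_{t\nu})-F(w_{t^2\nu},z)+\int(a\theta\cdot\theta)z^2 .$$

The two integrals $\int t^2b\nu\cdot\nu$ in the definition of $\Psi$ cancel. ∎

Given $0<\alpha<\omega$, let $\mathcal A$ be the set of scalar functions $a\in W^{1,\infty}(\Omega)$ with $\alpha\le a\le\omega$ and $|\nabla a|\le\omega$.

THEOREM 3. *Let $d\ge3$, $a_0\in\mathcal A$, and let $K\subset\Omega$ be compact. There is a determining $S$ in the class of all $a\in\mathcal A$ equal to $a_0$ outside $K$, and in this class*

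$$\|a-a_0\|_{-1}\le C\mathcal E^{1/2}.\tag{10}$$

Proof. *Step 1.* For polynomials $p$ of degree at most 3 take the loads $f[p]=-\operatorname{div}(a_0\nabla(\chi p))$. Since $\chi=1$ near the support of $b$,

$$(G-G_0)f[p]=w_{\nabla p},\qquad\langle f[p'],(G-G_0)f[p]\rangle=\Pi(\nabla p,\nabla p').\tag{11}$$

Let $J$ be the mean of $\Psi(\theta,\theta)$ over the unit sphere. The fields $\theta$, $t\theta$, $t^2\theta$ are gradients of such polynomials, so $|J|\le C\mathcal E$ by (2). By (9),

$$J=\operatorname{mean}_\theta\langle r_\theta,Gr_\theta\rangle-\frac1d\int a|w|^2,\qquad r_\theta=b+2\sqrt a\,\partial_\theta(\sqrt a\,\theta\cdot w).\tag{12}$$

*Step 2.* Each $w_i\in H_0^1(\Omega)$ solves the homogeneous equation outside $K$. Caccioppoli's inequality gives

$$\|\nabla w\|_{L^2(\{\chi<1\})}\le C\|w\|.\tag{13}$$

Put $V=\chi aw$ and $U=\chi\sqrt a\,w$. On $R^d$,

$$\Delta V_i+\partial_ib=a\nabla\chi\cdot\nabla w_i+\operatorname{div}(w_i\nabla(\chi a))=:\zeta_i .$$

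The first term of $\zeta_i$ has fixed compact support, and $|\xi|^{-2}$ is locally integrable. Thus (13) implies $\int|\hat\zeta|^2|\xi|^{-2}\le C\|w\|^2$. Splitting $\hat V$ into its components along and across $\xi$, we see that this integral equals $\|\operatorname{curl}V\|^2+\|\operatorname{div}V+b\|^2$. Here $|\operatorname{curl}V|^2=\sum_{i<k}|\partial_iV_k-\partial_kV_i|^2$. As $a$ is Lipschitz, we deduce

$$\|b\|_{-1}+\|\operatorname{curl}U\|+\|\operatorname{div}U+b/\sqrt a\|\le C\|w\|.\tag{14}$$

Consequently, with $s_\theta=2\partial_\theta(\theta\cdot U)-\operatorname{div}U$,

$$\|\chi r_\theta/\sqrt a-s_\theta\|\le C\|w\|.\tag{15}$$

*Step 3.* Let $\kappa=\frac{(d-1)(d-2)}{d(d+2)}>0$. We claim that

$$J\ge\tfrac12\alpha\kappa\|w\|^2-C\|w\|_{-1}^2,\tag{16}$$

with $C$ depending only on $\Omega,K,\chi,\alpha,\omega$. Suppose not. Since $J\ge-\omega\|w\|^2$, there is a sequence of pairs $(a,a_0)$ with $J<\frac12\alpha\kappa\|w\|^2$ and $\|w\|_{-1}=o(\|w\|)$.

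Multiplication by $\chi\sqrt a$ is uniformly bounded on $H^{-1}(R^d)$, and $\|(1-\chi^2)aw\|_{H^1}\le C\|w\|$ by (13). Therefore

$$\|U\|_{-1}=o(\|w\|),\qquad\|U\|^2=\int a|w|^2+o(\|w\|^2).$$

Let $\eta=(1-\Delta)^{-1}s_\theta$. Then $\|\eta\|\le C\|U\|_{-1}$ and $\|\nabla\eta\|\le C\|w\|$. Take $z=\chi\eta/\sqrt a$ in (1). By (15), uniformly in $\theta$,

$$\langle r_\theta,Gr_\theta\rangle\ge2\int s_\theta\eta-\|\nabla\eta\|^2-o(\|w\|^2)\ge\|s_\theta\|_{-1}^2-o(\|w\|^2).$$

The second and fourth moments of the sphere give

$$\operatorname{mean}_\theta|\hat s_\theta|^2=\frac{4|\xi|^2|\hat U|^2+8|\xi\cdot\hat U|^2}{d(d+2)}+\Big(1-\frac4d\Big)|\xi\cdot\hat U|^2\ge\Big(\kappa+\frac1d\Big)|\xi\cdot\hat U|^2 .$$

Moreover

$$\|\operatorname{div}U\|_{-1}^2=\|U\|^2-\|U\|_{-1}^2-\|\operatorname{curl}U\|_{-1}^2,$$

and $\|\operatorname{curl}U\|_{-1}^2\le\|\operatorname{curl}U\|\,\|U\|_{-1}=o(\|w\|^2)$ by (14). Inserting these relations in (12) gives $J\ge\kappa\int a|w|^2-o(\|w\|^2)$, a contradiction.

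*Step 4.* Apply Lemma 2 to (16), and add the components of the $g_j$ to the loads. By (11) and (2), $|(w,g_j)|\le C\mathcal E$. So $\|w\|^2\le C\mathcal E$, and (14) gives (10). If $\mathcal E(F_n)\to0$, the equi-Lipschitz functions $a_n-a_0$ tend to zero uniformly. Hence $G_n\to G_0$ in norm. ∎

We now drop all regularity of the perturbations, so that they may oscillate and homogenize. Let $\mathcal P$ be the space of polynomial vector fields of degree at most 2, and put

$$\tilde X=\nabla H_0^1(\Omega)+\mathcal P\subset L^2(\Omega;R^d),\qquad\tilde F(h)=\int ah\cdot h .$$

The elements of $\mathcal P$ are impressed fields, like the constant fields in a periodic cell problem. The symbols $F$ and $G$ keep their meaning on $H_0^1(\Omega)$.

THEOREM 4. *For each $d\ge7$ there is $\delta>0$ with the following property. Let $a_0$ be a Lipschitz symmetric matrix with $|a_0-I|\le\delta$. There is a constraint $S$ on $\tilde X$ such that, for measurable symmetric matrices $a_n$ with $|a_n-I|\le\delta$, the following are equivalent:*

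(i) $\mathcal E(\tilde F_n)\to0$;

(ii) *$F_n$ G-converges to $F_0$ on $H_0^1(\Omega)$;*

(iii) *$\tilde F_n$ G-converges to $\tilde F_0$ on $\tilde X$.*

Proof. *Step 1.* Assume $\delta\le1/2$. Write $\|f\|_*^2=\langle f,Gf\rangle$, summed over the entries when $f$ is a matrix. This norm is uniformly equivalent to that of $H^{-1}(\Omega)$. Let

$$r_{ik}=\sigma_i\cdot e_k+\operatorname{div}(w_i\,ae_k),$$

and let $r^+,r^-$ be the symmetric and skew parts of $(r_{ik})$. For independent standard Gaussian vectors $\nu,\theta$ define

$$J=9\,\mathbb E\Psi(\theta,\theta)-17\,\mathbb E\Psi(\nu,\theta).$$

By (9),

$$\mathbb E\Psi(\theta,\theta)=\|\operatorname{tr}r\|_*^2+2\|r^+\|_*^2-\int\big((\operatorname{tr}a)|w|^2+2aw\cdot w\big),$$

$$\mathbb E\Psi(\nu,\theta)=\|r^+\|_*^2+\|r^-\|_*^2-\int(\operatorname{tr}a)|w|^2 .$$

Hence, with $C_d$ depending only on $d$,

$$J\ge\|r^+\|_*^2-17\|r^-\|_*^2+(8d-18-C_d\delta)\|w\|^2.\tag{17}$$

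*Step 2.* We estimate $r^-$. From $ae_k=a_0e_k+\sigma_k-a\nabla w_k$ we obtain

$$\sigma_i\cdot e_k=(a_0e_k+\sigma_k)\cdot\nabla w_i+\big(b_{ik}-a\nabla w_k\cdot\nabla w_i\big).$$

The last bracket is symmetric in $i,k$. Put $\beta_k=\operatorname{div}(a_0e_k)\in L^\infty$. Since $\operatorname{div}\sigma_k=0$, the matrix $r^-$ is the skew part of

$$2\partial_kw_i+\operatorname{div}\big(w_i[(a+a_0-2I)e_k+\sigma_k]\big)-w_i\beta_k.\tag{18}$$

By (1) and Fourier transformation,

$$\sum_{i,k}\|\partial_kw_i-\partial_iw_k\|_*^2\le\frac1{1-\delta}\sum_{i,k}\int\frac{|\xi_k\hat w_i-\xi_i\hat w_k|^2}{|\xi|^2}\le\frac2{1-\delta}\|w\|^2 .$$

Each $w_i$ is bounded ([12], Theorem 8.16). Testing its equation with $|w|^2w_i$ and summing over $i$ gives

$$\int|w|^2\sum_ia\nabla w_i\cdot\nabla w_i+\frac12\int a\nabla|w|^2\cdot\nabla|w|^2\le C_d\delta\int|w|^2|\nabla w| .$$

Thus $\big\||w||\nabla w|\big\|\le C_d\delta\|w\|$. So the middle term of (18) has $\|\cdot\|_*$ norm at most $C_d\delta\|w\|$. Altogether

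$$17\|r^-\|_*^2\le(35+C_d\delta)\|w\|^2+C\|w\otimes\beta\|_{-1}^2.\tag{19}$$

Since $8d-18\ge38$, we can fix $\delta=\delta(d)$ so that (17) and (19) give

$$J\ge\|r^+\|_*^2+\|w\|^2-C\|w\otimes\beta\|_{-1}^2.\tag{20}$$

The map $w\mapsto w\otimes\beta$ is fixed and compact into $H^{-1}$. Apply Lemma 2, and write each component $g$ of the resulting vectors as $-\operatorname{div}\gamma$ with $\gamma\in L^2$.

*Step 3.* Take as loads on $\tilde X$ these fields $\gamma$, the fields $a_0p$ with $p\in\mathcal P$, and the functionals vanishing on $\nabla H_0^1$. They span a finite-dimensional space. For $p\in\mathcal P$ and $s\in R$ let

$$M=\min\Big\{\tilde F(h)-2\int(a_0p+s\gamma)\cdot h\ :\ h\in p+\nabla H_0^1\Big\}.$$

Both the linear term and the constraint depend only on $z=Sh$. So $M$ is the minimum of $\Lambda^{-1}z\cdot z$ plus a fixed linear function over a fixed affine set. The minimizers are uniformly bounded, and Lemma 1 gives $|M-M_0|\le C\mathcal E$. On the other hand, putting $h=p+\nabla u$ and using (1),

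$$M_0-M=\Pi(p,p)+2s\langle g,w_p\rangle+s^2\langle g,(G-G_0)g\rangle .$$

Taking $s=0,\pm1$ and polarizing, we obtain $|J|+|\langle g,w_i\rangle|\le C\mathcal E$. Lemma 2 now gives $\|w\|^2\le C\mathcal E$. By (19), (20) and the definition of $r$,

$$\|w\|+\sum_i\|\sigma_i\|_{H^{-1}(\Omega)}\le C\mathcal E^{1/2}.\tag{21}$$

*Step 4.* Let $\varphi\in C_c^\infty(\Omega)$ and $f=-\operatorname{div}(a_0\nabla\varphi)$. The usual corrected function $u=\varphi+\sum w_i\partial_i\varphi$ satisfies

$$f+\operatorname{div}(a\nabla u)=\sum_i\big(\sigma_i\cdot\nabla\partial_i\varphi+\operatorname{div}(w_i\,a\nabla\partial_i\varphi)\big).$$

By (21), $\|Gf-G_0f\|\le C_\varphi\mathcal E^{1/2}$. Such $f$ are dense in $H^{-1}(\Omega)$ and the operators $G$ are equibounded, so (i) implies (ii).

Assume (ii), and let $h_n$ minimize $\tilde F_n-2\ell$ for a fixed $\ell\in\tilde X^*$. Then $\operatorname{div}(a_nh_n)$ does not depend on $n$, and $\operatorname{curl}h_n$ is bounded in a finite-dimensional space. By (c), every weak limit point of $h_n$ satisfies the Euler equation of $\tilde F_0-2\ell$. This is (iii). Finally (iii) implies (i) by Lemma 1. ∎

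## 3. Error estimates

We return to the scalar conductivities of Theorem 3. One constraint serves a whole finite-dimensional family of limits, and the perturbed coefficient need not belong to the family.

THEOREM 5. *Let $d\ge3$, let $K\subset\Omega$ be compact, and let $W$ be a finite-dimensional subspace of $W^{1,\infty}(\Omega)$. There are $S$ and $C$ with the following property. If $a_0\in W\cap\mathcal A$, $a\in\mathcal A$ and $a=a_0$ outside $K$, then (10) holds and*

$$\|a-a_0\|_\infty\le C\mathcal E^{1/(d+4)}.$$

*Moreover, the minimizers $u,u_0$ of $F,F_0$ over any nonempty closed convex subset of $H_0^1(\Omega)$ satisfy*

$$\|\nabla(u-u_0)\|\le C\mathcal E^{1/(d+4)}\|\nabla u_0\| .$$

Proof. The loads $f[p]$ of Theorem 3 are linear in $a_0$, so they span a finite-dimensional space as $a_0$ ranges over $W$. The constants in (16), and hence the $g_j$, do not depend on $a_0$. Since $W\cap\mathcal A$ is bounded, (10) holds with one $S$ and one $C$.

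Let $s=\|b\|_\infty>0$. On some ball of radius $s/(4\omega)$, the function $b$ has constant sign and $|b|\ge s/2$. Testing with a bump function on that ball gives $s^{2+d/2}\le C\|b\|_{-1}$, and the first estimate follows.

Adding the variational inequalities for $u$ and $u_0$ gives $\alpha\|\nabla(u-u_0)\|\le\|b\|_\infty\|\nabla u_0\|$, as in Theorem 5 of [16]. ∎

PROPOSITION 1. *Let $K$ have interior points, let $a_0$ be a constant in $(\alpha,\omega)$, and let $S$ be any constraint. Then (10) fails with any exponent greater than $1/2$. Moreover, there are two distinct elements of $\mathcal A$, equal to $a_0$ outside $K$, with the same optimal values for all $y$ and $\varepsilon$.*

Proof. Take a space of smooth functions supported in $K$, of dimension $m(m+1)/2+1$. On this space the map $b\mapsto\Lambda(a_0+b)$ is smooth near $0$. Its differential at $0$ annihilates some $b\ne0$. For $a=a_0+sb$ we then have $\mathcal E=O(s^2)$, which proves the first assertion. By the Borsuk–Ulam theorem, every small sphere contains a point $b$ with $\Lambda(a_0+b)=\Lambda(a_0-b)$. ∎

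REMARK. Theorem 3 fails on an interval. There $\Lambda$ depends only on finitely many moments of $1/a$, and small perturbations can leave these unchanged.

## 4. Application to the linear regulator problem

Let $X=L^2(0,T;R^q)$ and

$$F(u)=\int_0^T\big(u'Q(t)u+x'R(t)x\big)\,dt,\qquad\dot x=M(t)x+B(t)u,\quad x(0)=0,$$

where a prime denotes transposition. The matrices $M,B,R$ are fixed and $C^\infty$ on $[0,T]$, and $R=R'\ge0$. The weight $Q$ ranges over the measurable symmetric matrices with $\alpha I\le Q\le\omega I$. After adjoining the states $\dot x_i^*=f_i'u$, $x_i^*(0)=0$, any of our constraints becomes a constraint on the final state, as in [16].

If $R=0$, which is the case considered in [16], then $\Lambda=SQ^{-1}S^*$ is linear in $Q^{-1}$. So no $S$ is determining for a weight that stays away from the bounds $\alpha,\omega$.

THEOREM 6. *Assume that $B(t)'R(t)B(t)$ is positive definite for every $t\in[0,T]$. For every admissible $Q_0$ there is $S$ such that*

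$$\Big\|\int_0^t(t-s)\big(Q^{-1}-Q_0^{-1}\big)(s)\,ds\Big\|_{L^2(0,T)}\le C\mathcal E^{1/2}\tag{22}$$

*for all admissible $Q$. The conditions $\mathcal E(F_n)\to0$, $Q_n^{-1}\rightharpoonup Q_0^{-1}$ in $L^2$, and G-convergence are equivalent.*

Proof. *Step 1.* We have $G=(Q+N)^{-1}$, where $N\ge0$ is the compact operator defined by the state cost. If $\Phi$ is a fundamental matrix of the plant, the kernel of $N$ is

$$n(t,s)=(\Phi^{-1}B)(t)'\Big(\int_{\max(t,s)}^T\Phi'R\Phi\Big)(\Phi^{-1}B)(s)=n_0(t,s)-\tfrac12|t-s|\,c(t,s).$$

Here $n_0$ and $c$ are smooth, and $c(t,t)=(B'RB)(t)$.

Put $P=Q^{-1}$, $D=P-P_0$ and $Z=(I+PN)^{-1}=GQ$. For $p\in X$ let $f[p]=p+NP_0p$, so that $G_0f[p]=P_0p$. We can write

$$f[p]=(Q+N)P_0p+QDp=(Z^*)^{-1}p-NDp .$$

It follows that

$$(G-G_0)f[p]=ZDp,\qquad\langle f[\tilde p],(G-G_0)f[p]\rangle=\langle Dp,\tilde p\rangle-\langle NZDp,D\tilde p\rangle .$$

*Step 2.* Let $\nu$ be a coordinate vector of $R^q$. Take the loads $f[\nu]$, $f[t\nu]$, $f[t^2\nu]$, and put $w=(G-G_0)f[\nu]=ZD\nu$ and

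$$J=2\langle f[t^2\nu],(G-G_0)f[\nu]\rangle-2\langle f[t\nu],(G-G_0)f[t\nu]\rangle .$$

With brackets now denoting commutators, $J=-\langle[t,[t,NZ]]D\nu,D\nu\rangle$.

The operators $N_1=[t,N]=-N_1^*$ and $N_2=[t,N_1]$ have kernels $(t-s)n$ and $(t-s)^2n$. Since $t$ commutes with $P$,

$$[t,Z]=-GN_1Z,\qquad[t,Z^*]=-Z^*N_1G,\qquad[t,NZ]=Z^*N_1Z .$$

Hence $[t,[t,NZ]]=Z^*(N_2-2N_1GN_1)Z$, and

$$J=-\langle N_2w,w\rangle-2\langle N_1w,GN_1w\rangle\ge-\langle N_2w,w\rangle-\frac2\alpha\|N_1w\|^2.\tag{23}$$

*Step 3.* Let $z(t)=\int_0^t(t-s)w(s)\,ds$ and $\mathbf z=(z,z(T),\dot z(T))\in X\times R^{2q}$. We substitute $w=\ddot z$ and integrate by parts.

The second derivative in $s$ of the kernel of $N_1$ is bounded, so $N_1w$ is the image of $\mathbf z$ under a fixed compact operator. The kernel of $-N_2$ is $\frac12|t-s|^3c$ plus a smooth function. Its derivative $\partial_t^2\partial_s^2$ is $6c(t,t)$ times the Dirac mass at $t=s$, plus a bounded function. The boundary terms have finite rank. Thus (23) gives

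$$J\ge6\int_0^Tz'B'RBz\,dt+(\mathcal K\mathbf z,\mathbf z),$$

with $\mathcal K$ compact and independent of $Q$.

So Lemma 2 applies to $\mathbf z$. Each bounded linear functional of $\mathbf z$ is a bounded linear functional of $w$, and we add the resulting functionals to the loads. By (2), $\|\mathbf z\|^2\le C\mathcal E$. The same integration by parts gives $\|Nw\|\le C\|\mathbf z\|$. Since $D\nu=w+PNw$, doing this for each $\nu$ proves (22).

By (22), $\mathcal E(F_n)\to0$ implies $P_n\rightharpoonup P_0$. In that case we can pass to the weak limit in $G_nf=P_n(f-NG_nf)$, because $N$ is compact and the $P_n$ are uniformly bounded. This gives G-convergence, and Lemma 1 gives the remaining implication. ∎

## References

[1] Alberti G. S., Poletti D., Sanna S., Santacesaria M. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324 (2026).

[2] Alberti G. S., Santacesaria M. Calderón's inverse problem with a finite number of measurements. *Forum of Mathematics, Sigma* **7** (2019), e35.

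[3] Alberti G. S., Santacesaria M. Infinite-dimensional inverse problems with finite measurements. *Archive for Rational Mechanics and Analysis* **243** (2022), 1–31.

[4] Ambarzumian V. Über eine Frage der Eigenwerttheorie. *Zeitschrift für Physik* **53** (1929), 690–695.

[5] Beauchard K., Marbach F. Quadratic obstructions to small-time local controllability for scalar-input systems. *Journal of Differential Equations* **264** (2018), 3704–3774.

[6] Bryant R. L., Hsu L. Rigidity of integral curves of rank 2 distributions. *Inventiones Mathematicae* **114** (1993), 435–461.

[7] Cârstea C. I. A note on several inverse problems with generally random coefficients. arXiv:2605.20004 (2026).

[8] Chesnel L., Hyvönen N., Staboulis S. Construction of indistinguishable conductivity perturbations for the point electrode model in electrical impedance tomography. *SIAM Journal on Applied Mathematics* **75** (2015), 2093–2109.

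[9] Conca C., Orive R., Vanninathan M. On Burnett coefficients in periodic media. *Journal of Mathematical Physics* **47** (2006), 032902.

[10] Dal Maso G., Garroni A. New results on the asymptotic behaviour of Dirichlet problems in perforated domains. *Mathematical Models and Methods in Applied Sciences* **4** (1994), 373–407.

[11] Dal Maso G., Mosco U. Wiener's criterion and Γ-convergence. *Applied Mathematics and Optimization* **15** (1987), 15–63.

[12] Gilbarg D., Trudinger N. S. Elliptic Partial Differential Equations of Second Order, 2nd edition. Berlin, Springer, 1983.

[13] Harrach B. Uniqueness and Lipschitz stability in electrical impedance tomography with finitely many electrodes. *Inverse Problems* **35** (2019), 024005.

[14] Harrell E. M., Stubbe J. On trace identities and universal eigenvalue estimates for some partial differential operators. *Transactions of the American Mathematical Society* **349** (1997), 1797–1809.

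[15] Korovkin P. P. On convergence of linear positive operators in the space of continuous functions. *Doklady Akademii Nauk SSSR* **90** (1953), 961–964.

[16] Pedemonte O. On perturbations of quadratic functionals with constraints. *Control and Cybernetics* **13** (1984), No. 1–2.

[17] Tartar L. The General Theory of Homogenization. A Personalized Introduction. Berlin, Springer, 2009.
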